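# A SHORT PROOF OF THE LIKELIHOOD RATIO EXPANSION FOR GENERAL MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azaïs, Gassiat and Mercadier showed that, without any identifiability condition, the maximal log-likelihood ratio is asymptotically half the squared supremum of the positive part of an empirical process indexed by normalized scores. We give a short proof of their theorem. A finite sample inequality, which already has the right constant, replaces both the rate of convergence of the maximum likelihood estimator and the uniform Taylor expansion of the likelihood. The envelope condition of the original statement is not needed.

**Résumé.** Nous donnons une preuve courte du développement asymptotique du rapport de vraisemblance dû à Azaïs, Gassiat et Mercadier. Une inégalité non asymptotique remplace à la fois la vitesse de convergence de l'estimateur du maximum de vraisemblance et le développement de Taylor uniforme. L'hypothèse d'enveloppe devient inutile.

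**Mathematics Subject Classification.** 62F05, 62G20, 60F17.

*Keywords and phrases.* Likelihood ratio test, mixture models, Hellinger distance, Donsker class.

## 1. INTRODUCTION

### 1.1. Motivations and aims

Let $X_1,\dots,X_n$ be independent observations whose common density $p_0$ belongs to a family $\mathcal F$ of probability densities on $(\mathcal X,\mathcal A,\mu)$, and put $\ell_n(p)=\sum_{i=1}^n\log p(X_i)$. Under the null hypothesis, the statistic of the likelihood ratio test (LRT) between two nested families is twice the difference of two quantities of the form

$$\lambda_n=\sup_{p\in\mathcal F}\ell_n(p)-\ell_n(p_0).$$

For mixtures, the parameter is not identifiable and the chi-square theory breaks down. General descriptions of $\lambda_n$ were obtained in [2, 3, 6], and then by Azaïs, Gassiat and Mercadier in Theorem 1 of [1], on which their study of mixtures rests. Our aim is to prove that theorem by simpler means.

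The hard part is the upper bound on $\lambda_n$. The proof in [1], modelled on that of Gassiat [3], has three stages.

- The maximum likelihood estimator is shown to converge at rate $n^{-1/2}$. This uses permanence theorems for the negative parts of the scores and for their squares, and a lower bound on the norms of these negative parts.
- The log-likelihood is expanded uniformly at that scale. The remainder is controlled by a square integrable envelope.
- The limiting set of scores is reached through an almost sure representation and the continuity of a Gaussian process.

We replace these stages by one inequality and a comparison with finitely many scores. The only result of empirical process theory that we quote is the description of Donsker classes by asymptotic equicontinuity.

### 1.2. Intuition

Write $\sqrt{p/p_0}=1+hs$, where $h$ is the Hellinger distance from $p$ to $p_0$. The proofs in [1, 3] start from $\log(1+u)\le u-\frac12\min(u,0)^2$. This bound discards part of the quadratic term. It therefore gives the order of magnitude of $\lambda_n$, and a second argument has to recover the constant. We start instead from

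$$\log(1+u)\le u-\frac{u^2}{2(1+|u|)},\tag{1.1}$$

which also holds for all $u>-1$, but is exact to second order at $0$. For $h\le\epsilon$ it places the log-likelihood ratio below a parabola in $\sqrt n\,h$. The top of the parabola gives

$$\ell_n(p)-\ell_n(p_0)\le\frac{(\mathbb G_ns)_+^2}{1+\dfrac1n\displaystyle\sum_{i=1}^n\frac{s(X_i)^2}{1+\epsilon|s(X_i)|}},$$

where $\mathbb G_n$ is the empirical process and $u_+=\max(u,0)$. If $s$ has unit norm, the denominator tends to $2$ as $n\to\infty$ and $\epsilon\to0$, however slowly $\epsilon$ decreases. Thus consistency is enough, and no rate is required.

### 1.3. Related work

Bounding the likelihood ratio by a self-normalized empirical process is the idea of Gassiat [3]. Proposition 1 below is a Hellinger version of her inequality, modified so as to be asymptotically sharp. The elementary bound (1.1) is not new, and a similar denominator appears in Owen's treatment of empirical likelihood [7].

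The decomposition (2.4) and Proposition 2 go back to Le Cam [5]; see Theorem 7.2 of [9]. Proposition 3 is also classical, see Lemma 2.10.14 of [10], and we prove it by randomization in the manner of Giné and Zinn [4]. As in [1], the lower bound on $\lambda_n$ comes from finitely many sub-models.

Liu and Shao [6] proceed through a quadratic approximation on a Hellinger neighbourhood. More recently, Zhang and Volgushev [11] simplified the lower bound for star-shaped families, while following [1, 3] for the upper bound. The argument of [3] is also the one used in [8].

### 1.4. Roadmap

Section 2 contains the assumptions, the inequality, and the theorem with its proof. The two classical facts, Propositions 2 and 3, are proved in Section 3 for completeness.

## 2. ASYMPTOTICS FOR THE LRT STATISTIC

Put $P=p_0\mu$ and $L_n(p)=\ell_n(p)-\ell_n(p_0)$, so that $\lambda_n=\sup_{\mathcal F}L_n\ge0$. For a function $f$, write

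$$Pf=\int f\,dP,\qquad \mathbb P_nf=\frac1n\sum_{i=1}^nf(X_i),\qquad \mathbb G_nf=\sqrt n\,(\mathbb P_nf-Pf).$$

The norms of $L^2(P)$ and $L^2(\mathbb P_n)$ are denoted by $\|\cdot\|_2$ and $\|\cdot\|_n$. Probabilities are outer probabilities when necessary, and the supremum of an empty family of non negative numbers is $0$. We discard the null event on which some $p_0(X_i)$ vanishes, and we identify $p_0$ with its other versions.

Let $H^2(p,p_0)=\int(\sqrt p-\sqrt{p_0})^2d\mu=2-2\int\sqrt{pp_0}\,d\mu$. For $p\ne p_0$ define

$$s_p=\frac{\sqrt{p/p_0}-1}{H(p,p_0)}$$

on $\{p_0>0\}$, and $s_p=0$ elsewhere. The two expressions for $H^2$ give

$$\|s_p\|_2\le1,\qquad Ps_p=-\tfrac12H(p,p_0).\tag{2.1}$$

Set $\mathcal D_\epsilon=\{s_p:\ p\in\mathcal F,\ 0<H(p,p_0)\le\epsilon\}$. Let $\mathcal D$ consist of the limits in $L^2(P)$ of sequences $s_{p_k}$ with $H(p_k,p_0)\to0$. Equivalently, $\mathcal D$ is the intersection of the closures of the sets $\mathcal D_\epsilon$. By (2.1), every $d\in\mathcal D$ satisfies $Pd=0$ and $\|d\|_2\le1$.

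We begin with the inequality, which requires no assumption. For $\epsilon>0$ and $f\in L^2(P)$, define

$$\tau_\epsilon(x)=\frac{x}{\sqrt{1+\epsilon|x|}},\qquad R_{n,\epsilon}(f)=\frac{(\mathbb G_nf)_+}{\sqrt{1+\|\tau_\epsilon(f)\|_n^2}}.$$

**Proposition 1.** *If $0<H(p,p_0)\le\epsilon$, then*

$$L_n(p)\le R_{n,\epsilon}(s_p)^2.\tag{2.2}$$

*Moreover, for all $f,g\in L^2(P)$,*

$$R_{n,\epsilon}(f)\le R_{n,\epsilon}(g)+|\mathbb G_n(f-g)|+(\mathbb G_ng)_+\,\|f-g\|_n.\tag{2.3}$$

*Proof.* For $u\ge-1$, with the value $+\infty$ at $-1$, let

$$\psi(u)=2u-2\log(1+u)=u^2\int_0^1\frac{2r\,dr}{1+ru}\ \ge\ \frac{u^2}{1+|u|}.$$

Put $h=H(p,p_0)$. Since $\log(p/p_0)=2hs_p-\psi(hs_p)$ and $Ps_p=-h/2$,

$$L_n(p)=2\sqrt n\,h\,\mathbb G_ns_p-nh^2-\sum_{i=1}^n\psi\big(hs_p(X_i)\big).\tag{2.4}$$

As $h\le\epsilon$, we have $\psi(hs_p)\ge h^2\tau_\epsilon(s_p)^2$. Hence, with $t=\sqrt n\,h$,

$$L_n(p)\le2t\,\mathbb G_ns_p-t^2\big(1+\|\tau_\epsilon(s_p)\|_n^2\big).$$

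Maximizing the right hand side over $t\ge0$ gives (2.2).

The function $\tau_\epsilon$ is 1-Lipschitz, its derivative being $(1+\epsilon|x|/2)(1+\epsilon|x|)^{-3/2}$. So is $y\mapsto(1+y^2)^{-1/2}$. Therefore $b(f)=(1+\|\tau_\epsilon(f)\|_n^2)^{-1/2}$ satisfies $0<b(f)\le1$ and $|b(f)-b(g)|\le\|f-g\|_n$. Since $R_{n,\epsilon}(f)=(\mathbb G_nf)_+\,b(f)$, this gives (2.3). $\square$

The assumptions below are numbered as in [1].

**Assumption 1.** *The functions $\log p$, $p\in\mathcal F$, are $P$-integrable, and $\Delta_n=\sup_{p\in\mathcal F}|(\mathbb P_n-P)\log p|$ tends to $0$ in probability.*

With $h=H(p,p_0)$ we have $P\log(p/p_0)\le2hPs_p=-h^2$. It follows that

$$L_n(p)\le n\big(2\Delta_n-H^2(p,p_0)\big),\qquad p\in\mathcal F.\tag{2.5}$$

The second assumption concerns a subset $\mathcal S$ of $L^2(P)$.

**Assumption 2.** *Each $d\in\mathcal S$ has $\|d\|_2\neq0$ and is the score of a sub-model $(p_{t,d})_{t\ge0}$ of $\mathcal F$, in the sense that, as $t\downarrow0$,*

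$$\int\Big(\sqrt{p_{t,d}}-\sqrt{p_0}-\frac t2\,d\sqrt{p_0}\Big)^2d\mu=o(t^2).$$

It yields the usual local asymptotic normality along each sub-model.

**Proposition 2.** *Under Assumption 2, let $d\in\mathcal S$. Then $d/\|d\|_2\in\mathcal D$ and, for each fixed $a>0$,*

$$L_n(p_{a/\sqrt n,\,d})=a\,\mathbb G_nd-\tfrac12a^2\|d\|_2^2+o_{\mathbb P}(1).$$

**Assumption 3.** *For some $\epsilon_0>0$, the class $\mathcal H=\mathcal D_{\epsilon_0}\cup\mathcal D$ is $P$-Donsker.*

In [1] this class is also required to have a square integrable envelope.

The Donsker property means that $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight limit, so that $\sup_{f\in\mathcal H}|\mathbb G_nf|=O_{\mathbb P}(1)$. It holds if and only if, for the semimetric $\operatorname{Var}_P(f-g)^{1/2}$, the class is totally bounded and $\mathbb G_n$ is asymptotically equicontinuous ([10], Section 2.1.2). The means $Pf$ are bounded on $\mathcal H$, so $\mathcal H$ is also totally bounded in $L^2(P)$. Define

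$$\omega_n(\delta)=\sup|\mathbb G_n(f-g)|,\qquad\rho_n(\delta)=\sup\|f-g\|_n,$$

both suprema being over $f,g\in\mathcal H$ with $\|f-g\|_2<\delta$. Equicontinuity gives

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(\omega_n(\delta)>\eta\big)=0\qquad\text{for all }\eta>0.\tag{2.6}$$

**Proposition 3.** *Under Assumption 3, (2.6) also holds with $\rho_n$ in place of $\omega_n$.*

We can now prove Theorem 1 of [1], without its envelope condition.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let Assumption 2 hold for some dense subset $\mathcal S$ of $\mathcal D$. Then*

$$\sup_{p\in\mathcal F}\ell_n(p)-\ell_n(p_0)=\frac12\sup_{d\in\mathcal D}\Big(\frac1{\sqrt n}\sum_{i=1}^nd(X_i)\Big)_+^2+o_{\mathbb P}(1).$$

*Proof.* Let $T_n=\sup_{d\in\mathcal D}(\mathbb G_nd)_+$, which is $O_{\mathbb P}(1)$. The elements of $\mathcal D$ are centered, so it suffices to show that $\sqrt{\lambda_n}=T_n/\sqrt2+o_{\mathbb P}(1)$.

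Fix $\delta>0$. For $\epsilon\le\epsilon_0$ the closures of the sets $\mathcal D_\epsilon$ are compact, and they decrease to $\mathcal D$ as $\epsilon\downarrow0$. Choose a finite set $\mathcal I\subset\mathcal S$ such that the open balls of radius $\delta$ centered on $\mathcal I$ cover $\mathcal D$. By compactness, these balls also cover $\mathcal D_\epsilon$ for all small $\epsilon$.

**Step 1. Upper bound.** By Assumption 1, we can choose positive numbers $\epsilon_n\to0$ such that $\mathbb P(2\Delta_n>\epsilon_n^2)\to0$. By (2.5), with probability tending to one, $L_n(p)<0$ for all $p$ with $H(p,p_0)>\epsilon_n$. For large $n$, every other $p\neq p_0$ has $s_p$ within distance $\delta$ of some $d\in\mathcal I$. Thus (2.2) and (2.3) give, with probability tending to one,

$$\sqrt{\lambda_n}\le\max_{d\in\mathcal I}R_{n,\epsilon_n}(d)+\omega_n(\delta)+T_n\,\rho_n(\delta).\tag{2.7}$$

Fix $d\in\mathcal I$. The non negative variable $\|d\|_n^2-\|\tau_{\epsilon_n}(d)\|_n^2$ has mean $P(d^2-\tau_{\epsilon_n}(d)^2)$, which tends to $0$ by dominated convergence. By the law of large numbers, $\|\tau_{\epsilon_n}(d)\|_n$ therefore tends to $\|d\|_2$ in probability. Also $(\mathbb G_nd)_+\le\|d\|_2\,T_n$ almost surely, because $d/\|d\|_2\in\mathcal D$. Since $\|d\|_2\le1$,

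$$R_{n,\epsilon_n}(d)\le\frac{\|d\|_2}{\sqrt{1+\|d\|_2^2}}\,T_n+o_{\mathbb P}(1)\le\frac{T_n}{\sqrt2}+o_{\mathbb P}(1).\tag{2.8}$$

**Step 2. Lower bound.** Let $M_n=\max_{d\in\mathcal I}(\mathbb G_nd)_+$, so that $T_n-\omega_n(\delta)\le M_n\le T_n$. Proposition 2, together with $\|d\|_2\le1$ and $\lambda_n\ge0$, gives for each fixed $a>0$

$$2\lambda_n\ge2aM_n-a^2+o_{\mathbb P}(1)=M_n^2-(M_n-a)^2+o_{\mathbb P}(1).$$

For an integer $m\geq1$, apply this to the finitely many values $a=j/m$, $1\le j\le m^2$. On the event $\{M_n\le m\}$ we get $2\lambda_n\ge M_n^2-m^{-2}+o_{\mathbb P}(1)$. As $m$ is arbitrary and $M_n=O_{\mathbb P}(1)$, it follows that $2\lambda_n\ge M_n^2+o_{\mathbb P}(1)$. Hence

$$\sqrt{\lambda_n}\ge\frac{T_n}{\sqrt2}-\omega_n(\delta)+o_{\mathbb P}(1).\tag{2.9}$$

Together, (2.7), (2.8) and (2.9) show that for every $\delta>0$

$$\Big|\sqrt{\lambda_n}-\frac{T_n}{\sqrt2}\Big|\le\omega_n(\delta)+T_n\,\rho_n(\delta)+o_{\mathbb P}(1).$$

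The left hand side does not depend on $\delta$. Letting $n\to\infty$ and then $\delta\downarrow0$, we see from (2.6) and Proposition 3 that it is $o_{\mathbb P}(1)$. $\square$

**Remark 1.** We have not assumed that $p\mu$ is absolutely continuous with respect to $P$. When this holds for all $p\in\mathcal F$, every $s_p$ and every $d\in\mathcal D$ has norm one, and the factors $\|d\|_2$ disappear from the proof.

## 3. PROOFS

**Proof of Proposition 2.** Write $p_t=p_{t,d}$. By assumption, $(\sqrt{p_t}-\sqrt{p_0})/t\to d\sqrt{p_0}/2$ in $L^2(\mu)$. Consequently

$$\frac{H(p_t,p_0)}t\to\frac{\|d\|_2}2>0\qquad\text{and}\qquad\frac{\sqrt{p_t/p_0}-1}t\to\frac d2\quad\text{in }L^2(P).$$

Dividing, we get $s_{p_t}\to d/\|d\|_2$, so this limit belongs to $\mathcal D$.

Now take $t=a/\sqrt n$ and $f_n=\sqrt n\,(\sqrt{p_t/p_0}-1)$. Then $f_n\to f=ad/2$ in $L^2(P)$ and $nH^2(p_t,p_0)\to\|f\|_2^2$. Identity (2.4) reads

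$$L_n(p_t)=2\,\mathbb G_nf_n-nH^2(p_t,p_0)-\sum_{i=1}^n\psi\big(f_n(X_i)/\sqrt n\big).$$

Both $\mathbb G_n(f_n-f)$ and $\|f_n-f\|_n$ have second moment at most $\|f_n-f\|_2^2$. Hence $\mathbb G_nf_n=\mathbb G_nf+o_{\mathbb P}(1)$ and $\|f_n\|_n=\|f\|_2+o_{\mathbb P}(1)$. The functions $f_n^2$ are uniformly integrable, so for every $\eta>0$

$$\mathbb P\Big(\max_{i\le n}|f_n(X_i)|>\eta\sqrt n\Big)\le\eta^{-2}P\big(f_n^2\,1_{|f_n|>\eta\sqrt n}\big)\to0.$$

Since $\psi(u)/u^2\to1$ as $u\to0$, the sum above equals $\|f_n\|_n^2\,(1+o_{\mathbb P}(1))$. We obtain $L_n(p_t)=2\,\mathbb G_nf-2\|f\|_2^2+o_{\mathbb P}(1)$, which is the stated expansion. $\square$

**Proof of Proposition 3.** It suffices to show that, for $\eta\ge2\delta$,

$$\mathbb P\big(\rho_n(\delta)>5\eta\big)\le15\,\mathbb P\big(\omega_n(\delta)>\eta\big).\tag{3.1}$$

Let $X'$ be an independent copy of $X=(X_1,\dots,X_n)$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of $(X,X')$. Exchanging $X_i$ and $X_i'$ whenever $\sigma_i=-1$ turns $(X,X')$ into a pair $(Y,Y')$ with the same law.

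Let $B\subset\mathcal X^n$ be a measurable set containing $\{\omega_n(\delta)>\eta\}$. Let $q(x)$ be the probability that $Y\in B$ or $Y'\in B$ when $X$ is fixed at $x$. By Fubini's theorem, $q$ is measurable and $\mathbb E\,q(X)\le2P^n(B)$.

Fix a sample $x$ at which $\rho_n(\delta)>5\eta$. There is a difference $v$ of two elements of $\mathcal H$ with $\|v\|_2<\delta$ and $n^{-1}\sum_iv(x_i)^2>25\eta^2$. By Markov's inequality, $n^{-1}\sum_iv(X_i')^2\le\eta^2$ with probability at least $3/4$. In that case the triangle inequality shows that the numbers $c_i=n^{-1/2}(v(x_i)-v(X_i'))$ satisfy $\sum_ic_i^2>16\eta^2$.

Given such an $X'$, the sum $S=\sum_i\sigma_ic_i$ has $\mathbb ES^2=\sum_ic_i^2$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality,

$$\mathbb P\big(S^2>\tfrac14\mathbb ES^2\big)\ge\frac9{16}\,\frac{(\mathbb ES^2)^2}{\mathbb ES^4},$$

then shows that $|S|>2\eta$ with probability at least $3/16$. But $S$ is the difference between the values of $\mathbb G_nv$ at the samples $Y$ and $Y'$. So $|S|>2\eta$ forces $Y\in B$ or $Y'\in B$.

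We have shown that $q\ge9/64$ on $\{\rho_n(\delta)>5\eta\}$. By Markov's inequality, this set has outer probability at most $\frac{128}9P^n(B)$. Taking the infimum over $B$ gives (3.1). $\square$
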